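# A Sharp Threshold for PCA with Outliers under the Gap Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

PCA WITH OUTLIERS asks to discard $k$ data points so that the others are fitted as well as possible by an $r$-dimensional subspace. An instance has an $\alpha$-gap if, in some optimal solution, the squared distance of every outlier to the subspace is more than $1+\alpha$ times that of every inlier. We determine how large a gap makes the problem fixed-parameter tractable in $k+r$: it is tractable for every $\alpha>1/3$ and W[1]-hard for every $\alpha\le 1/3$. Separation alone does not explain this constant, since the number of sets that can be cut off with an $\alpha$-gap is bounded in terms of $k$ and $r$ exactly when $\alpha>1$. The algorithm combines sunflowers of vectors with an exchange argument that uses the optimality of the hidden solution.

## 1. Introduction

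**Problem statement.** Principal component analysis (PCA) fits a low-dimensional subspace to a point set by least squares. A few corrupted points can move this subspace arbitrarily, which motivates the following problem.

> PCA WITH OUTLIERS
>
> *Input:* A matrix $A\in\mathbb R^{n\times d}$ with rows $a_1,\dots,a_n$, and integers $1\le r<d$ and $1\le k<n$.
>
> *Task:* Find a set $O\subseteq[n]$ with $|O|\le k$ and an $r$-dimensional linear subspace $V$ minimizing
> $$\operatorname{cost}(O,V)=\sum_{i\notin O}\operatorname{dist}^2(a_i,V).$$

Equivalently, one minimizes $\|A-L-N\|_F^2$ over matrices $L$ of rank at most $r$ and $N$ with at most $k$ non-zero rows. The problem can be solved by $n^{\mathcal O(k)}$ calls to ordinary PCA, or by $n^{\mathcal O(rd)}$ calls (Simonov et al., 2019). To obtain faster exact algorithms, (Dahiya et al., 2021) introduced the assumption that the outliers stand out by a constant factor.

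**Definition 1.1 ($\alpha$-gap assumption).** *Let $\alpha>0$. A set $O\subseteq[n]$ is* $\alpha$-separated *by an $r$-dimensional subspace $V$ if*
$$\operatorname{dist}^2(a_i,V)>(1+\alpha)\operatorname{dist}^2(a_j,V)\qquad\text{for all } i\in O,\ j\notin O.$$
*An instance satisfies the* $\alpha$-gap assumption *if this holds for some optimal solution $(O,V)$.*

For constant $\alpha$ and constant error probability, their algorithm takes time $2^{\mathcal O(r(\log k+\log\log n)(r+\log n))}(n+d)^{\mathcal O(1)}$. The exponent of $n$ thus grows with $k$ and $r$. They obtain a fixed-parameter tractable (FPT) running time, one of the form $f(k,r)(n+d)^{\mathcal O(1)}$, under the much stronger $\alpha$-heavy assumption, where each outlier must cost more than all inliers together.

In these results the value of $\alpha$ is hidden in the $\mathcal O$-notation, and every positive constant is as good as any other. We ask whether the value matters: *for which constants $\alpha$ does a gap make* PCA WITH OUTLIERS *fixed-parameter tractable?*

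**Our results.** We answer the question for every $\alpha$. The complexity changes at $\alpha=1/3$, that is, when the outliers are $2/\sqrt3\approx1.155$ times as far from the subspace as the inliers.

**Theorem 1.1.** *For every constant $\alpha>1/3$, there is a deterministic algorithm that solves* PCA WITH OUTLIERS *exactly under the $\alpha$-gap assumption in time*
$$2^{\mathcal O(kr(k+r)\log(k+r))}\,(n+d)^{\mathcal O(1)}.$$
*The exponent of $n$ is $\mathcal O(\varepsilon^{-3})$, where $\varepsilon=\frac34-\frac1{1+\alpha}$.*

**Theorem 1.2.** *For every $\alpha\le1/3$,* PCA WITH OUTLIERS *under the $\alpha$-gap assumption is W[1]-hard parameterized by $k+r$. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be solved in time $f(k,r)\,|A|^{o(k+r)}$ for any computable $f$, where $|A|$ is the bit length of $A$. This holds even if $r=k+1$ and every optimal solution has the gap.*

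So at the threshold and below it, trying all sets of outliers is optimal on these instances, up to a constant factor in the exponent.

The algorithm of (Dahiya et al., 2021) finds the outlier set using only the fact that it is separated. Our third result shows that this information has a different threshold.

**Theorem 1.3.** *For every constant $\alpha>1$, a matrix has at most $2^{\mathcal O(kr(k+r)\log(k+r))}$ $\alpha$-separated sets of size at most $k$, and a family of this size containing them all can be listed in FPT time. For $\alpha\le1$, every $k=r$ and every $N\ge3$, there is a matrix with $kN$ rows and at least $N^k$ such sets.*

Hence for $1/3<\alpha\le1$ there can be $(n/k)^k$ separated sets, and yet an optimal one can be found in FPT time.

A small example gives the intuition for both constants. Take many points $a_i=\ell f+e_i$, where $f,e_1,e_2,\dots$ are orthonormal. The line spanned by $\ell f-e_1$ separates $a_1$ from the others, with a ratio of squared distances equal to $4\ell^2/(2\ell^2+1)$. The ratio tends to $2$ as $\ell\to\infty$. At $\ell=1$ it equals $4/3$, and the line is perpendicular to $a_1$, so discarding $a_1$ saves its whole squared length. For $\ell>1$ it saves less. If an instance consists of many such gadgets, it then pays to give up the line of one gadget and spend the whole budget of outliers there. The proof of Theorem 1.1 carries out this exchange in an arbitrary instance.

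These results classify the problem, and we have not optimized constants. We do not know whether the exponent of $n$ must grow as $\alpha$ decreases to $1/3$. Our reduction uses entries with polynomially many bits, so it says nothing about entries given in unary.

**Related work.** The closest work is (Dahiya et al., 2021). Besides the algorithms above, it gives an approximation scheme for fixed $r$. It also shows that ROBUST SUBSPACE RECOVERY, the case of zero optimal cost, is FPT in $k+r$. That case has an $\alpha$-gap for every $\alpha$. It is W[1]-hard for $k$ alone, as they deduce from (Fomin et al., 2018), and they prove that under ETH it has no $f(d)n^{o(d)}$ algorithm. Thus neither parameter can be dropped from Theorem 1.1. These lower bounds, like that of (Simonov et al., 2019), leave one of $k$ and $r$ unbounded.

(Hashemian et al., 2024) also consider the gap assumption. They state a randomized algorithm whose running time contains a factor $n^r$ and a further factor depending on $d$, $r$ and $\alpha$. Bicriteria approximations are given by (Bhaskara & Kumar, 2018) and (Deshpande & Pratap, 2020). (Hardt & Moitra, 2013) identify a computational threshold for subspace recovery in a different quantity, the fraction of inliers. For clustering, the effect of the constant in a stability assumption is studied by (Ben-David & Reyzin, 2014).

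Several of our tools have known origins. Our sunflowers are a Euclidean analogue of those of (Erdős & Rado, 1960). The constant in Theorem 1.3 corresponds to the factor $\sqrt2$ for farthest-point queries in high dimension (Goel et al., 2001; Agarwal & Sharathkumar, 2015). Enlarging a subspace until a bounded potential is exhausted is a familiar step in dimensionality reduction, see for example (Sohler & Woodruff, 2018). Encoding a graph in a Gram matrix is standard for sparse PCA (Magdon-Ismail, 2017).

## 2. Preliminaries

Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{Id}$ is the identity matrix. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$. For $J\subseteq[n]$ we put $M_J=\sum_{i\in J}a_ia_i^T$. As in the earlier exact algorithms, we count arithmetic operations and treat ordinary PCA, that is, an eigendecomposition, as a polynomial-time step. Section 4 ends with a remark on bit complexity.

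**Eigenvalues.** We use two standard facts (Horn & Johnson, 2013). First, an $r$-dimensional subspace $V$ minimizes $\sum_{i\in J}\operatorname{dist}^2(a_i,V)$ if and only if it is spanned by orthonormal eigenvectors of $M_J$ for its $r$ largest eigenvalues. The minimum is the sum of the other eigenvalues. Second, if $M'-M$ is positive semidefinite of rank at most $k$, then $\lambda_{j+k}(M')\le\lambda_j(M)$ (Weyl's inequality).

**Ramsey's theorem.** The greedy argument going back to (Erdős & Szekeres, 1935) gives the following.

**Proposition 2.1.** *If the pairs of a set of at least $q^{qs}$ elements are colored with $q\ge2$ colors, then $s$ elements whose pairs all have the same color can be found in polynomial time.*

**Subsets of large volume.** Call $t$ linearly independent vectors from a finite family *locally maximal* if replacing one of them by another member of the family never more than doubles the volume they span. Such vectors can be found in polynomial time. Indeed, greedy selection is within a factor $t!$ of the maximum volume (Çivril & Magdon-Ismail, 2009), so at most $\log_2t!$ doubling replacements can follow it.

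If $t$ is the rank of the family, then by Cramer's rule every member has coordinates in $[-2,2]$ in a locally maximal basis. This is the barycentric spanner of (Awerbuch & Kleinberg, 2008). We also need a variant of the maximal-volume principle of (Goreinov & Tyrtyshnikov, 2001).

**Lemma 2.2.** *For $R\subseteq[n]$, one can compute in polynomial time a subspace $B_R$ of dimension at most $2r$ such that, for every $r$-dimensional subspace $V$,*
$$\max_{i\in R}\operatorname{dist}(a_i,B_R)\le4\max_{i\in R}\operatorname{dist}(a_i,V).$$

*Proof.* If the rows in $R$ have rank at most $2r$, take their span. Otherwise take the span of $2r$ locally maximal rows. Let $\Delta$ be the maximum on the right-hand side, and consider a row at distance $h>0$ from $B_R$. Let $G$ be the Gram matrix of this row and the $2r$ chosen ones.

By local maximality, each of these $2r+1$ vectors is at distance at least $h/2$ from the span of the others. The diagonal entries of $G^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}G^{-1}\le4(2r+1)/h^2$. The $r+1$ smallest eigenvalues of $G$ sum to at most $(2r+1)\Delta^2$, so $\operatorname{tr}G^{-1}\ge(r+1)^2/((2r+1)\Delta^2)$. Hence $h\le 4\Delta$. □

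## 3. Sunflowers and Separated Sets

Our algorithms discover the outliers gradually. Throughout Sections 3 and 4, $O$ is a set of size at most $k$ that is $\alpha$-separated by $V$ for some $\alpha>1/3$, and $K\subsetneq O$ is the part discovered so far. We write
$$I=[n]\setminus O,\qquad H=O\setminus K,\qquad R=[n]\setminus K=I\cup H.$$
Let $P$ be the orthogonal projection onto $V$, and let $Q=\mathrm{Id}-P$. No procedure depends on the unit of length, so in the analysis we rescale to have
$$\max_{i\in H}\|Qa_i\|^2=1,\qquad \rho:=\max_{i\in I}\|Qa_i\|^2<\frac1{1+\alpha}<\frac34.\tag{1}$$
This rescaling, and with it $\rho$, depends on $K$.

Fix an accuracy $0<\gamma\le1/16$, and set
$$\eta=\frac{\gamma}{13r},\qquad s=2k+\lceil32/\eta\rceil,\qquad q=\lceil16/\eta\rceil.$$
Given a subspace $W\supseteq B_R$, write $a_i=p_i+z_i$ with $p_i\in W$ and $z_i\perp W$. By Lemma 2.2, $\|z_i\|\le4$ for $i\in R$.

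**Definition 3.1.** *A set $X\subseteq R$ of size $s$ is a* sunflower *if there are $\nu,\kappa\in[-16,16]$ such that for all distinct $i,j\in X$,*
$$\|Q(p_i-p_j)\|\le\eta,\qquad\big|\|z_i\|^2-\nu\big|\le\eta,\qquad|\langle z_i,z_j\rangle-\kappa|\le\eta.$$

The definition refers to the unknown subspace $V$, but sunflowers can be found without knowing it.

**Lemma 3.1.** *There is a polynomial-time procedure $\operatorname{Pack}(R,W)$ that partitions $R$ into sunflowers and a remainder $C$ with $|C|\le\lceil20w/\eta\rceil^w\,q^{qs+1}$, where $w=\dim W$.*

*Proof.* Express the vectors $p_i$, $i\in R$, in a locally maximal basis chosen among them. Divide the cube of possible coordinates into at most $\lceil20w/\eta\rceil^w$ cells of side at most $\eta/(5w)$. Every basis vector satisfies $\|Qp_l\|\le\|Qa_l\|+\|z_l\|\le5$. Thus $\|Q(p_i-p_j)\|\le\eta$ whenever $i$ and $j$ share a cell.

Let $\sigma=\max_{i\in R}\|z_i\|\le 4$, and divide $[-\sigma^2,\sigma^2]$ into $q$ equal intervals, each of length at most $2\eta$. Classify the indices by their cell and by the interval containing $\|z_i\|^2$. Within a class, color each pair by the interval containing $\langle z_i,z_j\rangle$. A monochromatic set of size $s$ is a sunflower. By Proposition 2.1, we can extract such sets until fewer than $q^{qs}$ indices remain in the class. □

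An outlier in $C$ can be found by branching. An outlier in a sunflower resembles many inliers, and the next lemma splits it into a common core $g$ and a petal $y$.

**Lemma 3.2.** *Let $X$ be a sunflower, $o\in X\cap H$ and $Y=X\cap I$. Let $\bar a$, $\bar z$ and $\bar\rho$ be the averages of $a_i$, $z_i$ and $\|Qa_i\|^2$ over $Y$. Put $y=z_o-\bar z$ and $g=a_o-y$. Then*

1. $|\langle g,y\rangle|\le3\eta$;
2. $\|Qg\|^2+\|y\|^2\le\bar\rho+\gamma$, *and in particular* $\|y\|\le1$;
3. $|\langle\bar a-g,Py\rangle|\le\eta$;
4. $\|Qa_o\|^2\le2\rho+2\gamma$.

*Proof.* We have $|Y|\ge s-k\ge32/\eta$, so $|\nu-\kappa|/|Y|\le\eta$. Therefore
$$|\langle z_o,\bar z\rangle-\kappa|\le\eta,\qquad\big|\|\bar z\|^2-\kappa\big|\le2\eta,\qquad\|y\|^2\le\nu-\kappa+5\eta.$$
Since $g=p_o+\bar z$ and $y\perp W$, we get $\langle g,y\rangle=\langle z_o,\bar z\rangle-\|\bar z\|^2$. This proves part 1.

Let $\Sigma$ be the average of $(z_i-\bar z)(z_i-\bar z)^T$ over $Y$. Its trace is at least $\nu-\kappa-3\eta$. The Gram matrix of $(z_i)_{i\in Y}$ is $\kappa\mathbf 1\mathbf 1^T+(\nu-\kappa)\mathrm{Id}+E$, where the entries of $E$ are at most $\eta$ in absolute value. Centering removes the first term, so $\|\Sigma\|\le(|\nu-\kappa|+\eta|Y|)/|Y|\le2\eta$. As $P$ has rank $r$,
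$$\operatorname{tr}(Q\Sigma)\ge\|y\|^2-8\eta-2r\eta.$$
For $i\in Y$ we have $g+(z_i-\bar z)=a_i+(p_o-p_i)$, and hence $\|Qg+Q(z_i-\bar z)\|^2\le\|Qa_i\|^2+3\eta$. Averaging gives $\|Qg\|^2+\operatorname{tr}(Q\Sigma)\le\bar\rho+3\eta$. Part 2 follows because $11\eta+2r\eta\le\gamma$.

The vector $\bar a-g$ is the average of $p_i-p_o$ over $Y$. It is orthogonal to $y$ and satisfies $\|Q(\bar a-g)\|\le\eta$. So $\langle\bar a-g,Py\rangle=-\langle Q(\bar a-g),y\rangle$, which gives part 3. Finally, $\|Qa_o\|^2\le2\|Qg\|^2+2\|y\|^2$ gives part 4. □

*Proof of Theorem 1.3.* Let $\alpha>1$ and $\gamma=\min\{\frac1{16},\frac12-\frac1{1+\alpha}\}$. By (1), $2\rho+2\gamma<1$. By Lemma 3.2(4), the farthest point of $H$ lies in no sunflower, so it belongs to the remainder of $\operatorname{Pack}(R,B_R)$. Starting from $K=\emptyset$, we branch on the element of this remainder to be added to $K$, to depth $k$. Every $\alpha$-separated set of size at most $k$ appears in the search tree. For constant $\alpha$ we have $w,q,1/\eta=\mathcal O(r)$ and $s=\mathcal O(k+r)$, so the branching factor is $2^{\mathcal O(r(k+r)\log(k+r))}$.

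For the second statement, take orthonormal vectors $f_b$ and $e_{b,t}$ for $b\in[k]$, $t\in[N]$, and let $\bar e_b=\frac1N\sum_te_{b,t}$. The rows are $\ell f_b+e_{b,t}-\bar e_b$. Given $t_1,\dots,t_k\in[N]$, consider the span of the vectors $\ell f_b-e_{b,t_b}+\bar e_b$. As $\ell\to\infty$, the squared distance of row $(b,t)$ to this subspace tends to $\|e_{b,t}+e_{b,t_b}-2\bar e_b\|^2$. The limit is $4-4/N$ if $t=t_b$, and $2-4/N$ otherwise. The ratio exceeds $2$, so for large $\ell$ all $N^k$ sets $\{(b,t_b):b\in[k]\}$ are $1$-separated. □

## 4. FPT Algorithm for $\alpha>1/3$

In this section we prove Theorem 1.1. When $\alpha\le1$, all remaining outliers may lie in sunflowers. The algorithm then guesses one such sunflower and adds its span to $W$. This guess has up to $n$ outcomes, and the main work is to show that for an optimal solution it is needed only a constant number of times.

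Appending zero columns to $A$ keeps every optimal solution optimal, so we assume $d>r+2k$. Set
$$\varepsilon=\frac34-\frac1{1+\alpha},\qquad\gamma=\frac{\varepsilon^2}{32},\qquad T=\lceil10^4\varepsilon^{-3}\rceil.$$
Let $U_R$ be spanned by orthonormal eigenvectors of $M_R$ for its $r+2k$ largest eigenvalues, and let $W_R=B_R+U_R$. The recursive procedure $\operatorname{Search}(K,W,t)$ works as follows.

1. Add $K$ to the list of candidates, and put $R=[n]\setminus K$.
2. Run $\operatorname{Pack}(R,W)$, and let $C$ be the remainder.
3. *Removal.* For every non-empty $J\subseteq C$ with $|K\cup J|\le k$, call $\operatorname{Search}(K\cup J,\,W_{R\setminus J},\,t)$.
4. *Enlargement.* If $t<T$, then for every sunflower $X$ from step 2, call $\operatorname{Search}(K,\,W+\operatorname{span}\{a_i:i\in X\},\,t+1)$.

The algorithm calls $\operatorname{Search}(\emptyset,W_{[n]},0)$, runs ordinary PCA on the complement of each candidate, and returns the cheapest solution.

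**Running time.** In every call, $\dim W\le3r+2k+sT$. For constant $\alpha$, Lemma 3.1 therefore bounds all remainders by some $F=2^{\mathcal O(r(k+r)\log(k+r))}$. A branch of the recursion picks at most $k$ indices from remainders and at most $T$ sunflowers. There are at most $3^{k+T+1}$ ways to interleave these choices and group the indices into removals. So the number of calls is at most $3^{k+T+1}F^kn^T$, and each takes polynomial time.

**Correctness of the algorithm.** Let $(O,V)$ be an optimal solution with $O$ being $\alpha$-separated by $V$. We show that $O$ is a candidate. Consider $K\subsetneq O$, with the notation and scaling of Section 3, and define
$$m=|H|,\qquad\theta=\tfrac34-\rho,\qquad\lambda=\lambda_{r+k+1}(M_I),\qquad S=P(M_R-\lambda\,\mathrm{Id})P.$$
By (1), $\varepsilon<\theta\le3/4$, and so $2\gamma\le\theta^2/16$. Call $o\in H$ *far* if $\|Qa_o\|^2\ge1-\theta^2/16$.

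The quadratic form $S$ bounds the price of giving up a direction of $V$. The first lemma shows that optimality forces this price to be high for the direction $Py$ given by the petal of a far outlier. The second bounds the total price over all petals.

**Lemma 4.1.** *Let $W\supseteq W_R$, let a far outlier $o$ lie in a sunflower, and let $y$ be the vector from Lemma 3.2. Then $y^TSy\ge m\theta^2/8$.*

*Proof.* Put $D=\|Qa_o\|^2$, $\tau=\|Py\|^2\le1$, and $\xi=-\langle a_o,Py\rangle-\eta$.

**Finding a direction to give up.** By Lemma 3.2(1),
$$\langle Qa_o,y\rangle=\|y\|^2+\langle g,y\rangle-\langle a_o,Py\rangle\le\|y\|^2+\xi+4\eta.$$
We use this twice in the identity $\|Qg\|^2=D-2\langle Qa_o,y\rangle+\|Qy\|^2$. Substituting $\|Qy\|^2=\|y\|^2-\tau$ and applying Lemma 3.2(2), we get
$$\bar\rho+\gamma\ge D-2\xi-\tau-8\eta.\tag{2}$$
Substituting instead $\|Qy\|^2\ge\langle Qa_o,y\rangle-D/4$, which is the inequality $\|Qy-\frac12Qa_o\|^2\ge0$, we get
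$$\bar\rho+\gamma\ge\tfrac34D-\xi-4\eta.\tag{3}$$
The factor $3/4$ in (3) is the source of the threshold. Since $o$ is far, $\bar\rho\le\rho$ and $4\eta\le\gamma$, it follows that
$$\xi\ge\theta-\theta^2/16-2\gamma\ge\theta/2.$$
In particular $Py\neq0$. Let $v=Py/\sqrt\tau$, a unit vector in $V$.

**Finding new outliers.** For $i\in Y$, let $\phi_i=\|Qa_i\|^2+\langle a_i,v\rangle^2$ be the squared distance from $a_i$ to $V\cap v^\perp$. By Lemma 3.2(3),
$$-\langle\bar a,Py\rangle\ge-\langle a_o-y,Py\rangle-\eta=\xi+\tau>0.$$
By convexity, (2) and $8\eta\le\gamma$, the average of $\phi_i$ over $Y$ is at least
$$\bar\rho+\frac{(\xi+\tau)^2}{\tau}\ \ge\ D-2\gamma+\frac{\xi^2}\tau\ \ge\ 1-\frac{\theta^2}8+\frac{\theta^2}{4\tau}\ \ge\ 1+\frac{\theta^2}{8\tau}.$$
We have $|Y|\ge k\ge m$. Let $Z\subseteq Y$ consist of the $m$ indices with the largest $\phi_i$.

**The exchange.** By optimality, $M_I$ has an orthonormal eigenbasis, ordered by decreasing eigenvalue, whose first $r$ vectors span $V$. In the span of the next $k+1$ vectors, choose a unit vector $u$ orthogonal to all $a_i$ with $i\in Z$. Then $u\perp V$ and $u^TM_Iu\ge\lambda$. The subspace $V'=(V\cap v^\perp)+\operatorname{span}\{u\}$ has dimension $r$, and
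$$\operatorname{dist}^2(a_i,V')=\|Qa_i\|^2+\langle a_i,v\rangle^2-\langle a_i,u\rangle^2.$$
Summing over $I$, $H$ and $Z$ gives
$$\begin{aligned}
\sum_{i\in I}\operatorname{dist}^2(a_i,V')&\le\operatorname{cost}(O,V)+v^TM_Iv-\lambda,\\
\sum_{i\in H}\operatorname{dist}^2(a_i,V')&\le m+v^TM_Hv,\\
\sum_{i\in Z}\operatorname{dist}^2(a_i,V')&\ge m+\frac{m\theta^2}{8\tau}.
\end{aligned}$$
The pair $(K\cup Z,V')$ is a feasible solution. Its cost is the first sum plus the second minus the third, and is at least $\operatorname{cost}(O,V)$. Hence $v^TM_Rv-\lambda\ge m\theta^2/(8\tau)$. Multiplying by $\tau$ proves the lemma. □

**Lemma 4.2.** *The matrix $S$ is positive semidefinite. If $\Pi$ is the orthogonal projection onto $W_R^\perp$, then $\operatorname{tr}(\Pi S)\le26m$.*

*Proof.* By optimality, $P$ commutes with $M_I$, and $S_0=(M_I-\lambda\,\mathrm{Id})P$ is positive semidefinite. So is $S=S_0+PM_HP$. For $i\in H$, Lemma 2.2 gives $\|\Pi Pa_i\|\le\|\Pi a_i\|+\|Qa_i\|\le5$. Thus $\operatorname{tr}(\Pi PM_HP)\le25m$.

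Let $\Pi'\succeq\Pi$ be the orthogonal projection onto $U_R^\perp$. It commutes with $M_R$, and $\lambda_{r+2k+1}(M_R)\le\lambda$ by Weyl's inequality. So $\Pi'(M_R-\lambda\,\mathrm{Id})$ is symmetric and negative semidefinite. Therefore
$$\begin{aligned}
\operatorname{tr}(\Pi S_0)\le\operatorname{tr}(\Pi'S_0)&=\operatorname{tr}\big(\Pi'(M_R-\lambda\,\mathrm{Id})P\big)-\sum_{i\in H}\langle Pa_i,\Pi'a_i\rangle\\
&\le\sum_{i\in H}\big(\langle Qa_i,\Pi'a_i\rangle-\|\Pi'a_i\|^2\big)\le\frac14\sum_{i\in H}\|Qa_i\|^2\le\frac m4.
\end{aligned}$$
Adding the two bounds completes the proof. □

Consider now the following branch of the recursion, ignoring the limit $T$ for the moment. As long as $K\neq O$, if some sunflower from step 2 contains a far outlier, we enlarge $W$ by that sunflower. Otherwise all far outliers lie in $C$, and we remove them all. There is at least one by (1).

**Claim 1.** *This branch contains at most $T$ enlargements.*

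*Proof.* Call a maximal sequence of calls with the same $K$ a *phase*. During a phase, $R$, $S$, $m$ and $\theta$ are fixed, and $W$ grows from $W_R$. Each enlargement comes with a vector $y$ that is orthogonal to the current $W$ and lies in the enlarged one. The vectors of one phase are thus pairwise orthogonal, lie in $W_R^\perp$, and have norm at most $1$. So the sum of $y^TSy$ over them is at most $\operatorname{tr}(\Pi S)$. By Lemmas 4.1 and 4.2, a phase has at most $208/\theta^2\le208/\varepsilon^2$ enlargements.

Call a phase *active* if it has an enlargement. In an active phase, Lemma 3.2(4) gives $1-\theta^2/16\le2\rho+2\gamma$, and hence $\rho\ge1/3$. Every phase ends by removing all far outliers. If outliers remain, the rescaling (1) then multiplies $\rho$ by at least $1+\theta^2/16$. Consequently $\theta$ never increases, and after an active phase its new value $\theta'$ satisfies
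$$\theta'\le\theta-\frac{\theta^2}{48},\qquad\text{so}\qquad\frac1{\theta'}\ge\frac1\theta+\frac1{48}.$$
Since $4/3\le1/\theta<1/\varepsilon$ in every phase, there are at most $48/\varepsilon$ active phases. The number of enlargements is at most $48\cdot208\,\varepsilon^{-3}\le T$. □

By Claim 1, the algorithm explores this branch, which reaches $K=O$ after at most $k$ removals. This proves Theorem 1.1.

*Remark.* For rational $A$, the candidates can be listed in FPT time in the bit model as well. The only irrational object is $U_R$, and it is used only in Lemma 4.2. Replace it by a rational subspace that is the corresponding eigenspace of a symmetric matrix within distance $\beta$ of $M_R$. This adds at most $2r\beta$ to the trace bound, which has slack $3m/4$. The lemma is needed only if the optimal cost is positive. In that case the unit of length in (1) is at least $2^{-\operatorname{poly}(|A|)}$, so polynomially many bits suffice.

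## 5. Hardness for $\alpha\le1/3$

We prove Theorem 1.2 by a reduction from MULTICOLORED CLIQUE. The input is a graph on vertices $(b,t)\in[k]\times[N]$, with $k\ge2$, $N\ge3$ and no edge inside a class $\{b\}\times[N]$. A *transversal* is a set with one vertex from each class, and the question is whether some transversal is a clique. This problem is W[1]-hard for $k$, and under ETH it has no $f(k)N^{o(k)}$ algorithm (Chen et al., 2006; Cygan et al., 2015).

Each class becomes a copy of the gadget from the introduction with $\ell=1$. We pad the matrix so that $A^TA$ is nearly a multiple of the identity. All sets of $k$ vertices then have nearly the same cost, and small perturbations decide between them. The difficulty is that the objective tends to favor several outliers from one class, as in Lemma 4.1. We counter this with weights that grow geometrically within each class.

### 5.1. An Auxiliary Objective

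The space $\mathbb R^d$ has a standard basis vector $f_b$ for each class, $e_i$ for each vertex, and $h_{ij}=h_{ji}$ for each edge. Put $\Gamma=10^Nd$ and $\zeta=\Gamma^{-c}$, where $c$ is a sufficiently large absolute integer constant. We write $\mathcal O^*(\zeta^j)$ for a quantity of norm at most $\Gamma^{c'}\zeta^j$, where $c'$ is an absolute constant independent of $c$.

For a vertex $i=(b,t)$, define
$$\omega_i=10^t,\qquad x_i=f_b+e_i+\frac\zeta{\omega_i}\sum_{j\sim i}h_{ij},\qquad\beta_i=\frac{\omega_i^2}2-\frac{\zeta^2\deg(i)}4.$$
Further, let
$$u_0=\sum_i\omega_ie_i,\qquad u_b=f_b+\frac1N\sum_{t=1}^Ne_{(b,t)},\qquad\Phi=u_0u_0^T+\zeta^4\sum_{b=1}^ku_bu_b^T.$$
For a set $O$ of $k$ vertices, let $\Pi_O$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in O\}$, and let $\operatorname{edges}(O)$ be the number of edges inside $O$. Define
$$\Psi(O)=\operatorname{tr}(\Pi_O\Phi)-\sum_{i\in O}\beta_i.$$

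**Lemma 5.1.** *If $O$ is a transversal, then $\Psi(O)=-\frac12\zeta^2\operatorname{edges}(O)+\mathcal O^*(\zeta^4)$. Otherwise $\Psi(O)\ge1$.*

*Proof.* The Gram matrix of $(x_i)_{i\in O}$ is $G=G_0+\zeta^2E$. Here $G_0$ is block diagonal, with a block $\mathrm{Id}+\mathbf 1\mathbf 1^T$ for each class that meets $O$. The matrix $E$ has $E_{ii}=\deg(i)/\omega_i^2$, $E_{ij}=1/(\omega_i\omega_j)$ for edges $ij$, and zeros elsewhere. Both $G$ and $G_0$ are $\succeq\mathrm{Id}$. Since $\langle u_0,x_i\rangle=\omega_i$, with $\omega=(\omega_i)_{i\in O}$ we have
$$\operatorname{tr}(\Pi_O\Phi)=\omega^TG^{-1}\omega+\mathcal O^*(\zeta^4)=\omega^TG_0^{-1}\omega-\zeta^2\omega^TG_0^{-1}EG_0^{-1}\omega+\mathcal O^*(\zeta^4).$$
For a transversal, $G_0=2\,\mathrm{Id}$ and $\omega^TE\omega=\sum_{i\in O}\deg(i)+2\operatorname{edges}(O)$. This gives the first statement.

In general, $\Psi(O)$ is, up to $\mathcal O^*(\zeta^2)$, a sum over the classes. A class with $j$ chosen vertices contributes
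$$\frac12\sum\omega_i^2-\frac{(\sum\omega_i)^2}{j+1},$$
with sums over these vertices. This is zero for $j\le1$. For $j\ge2$, let $\omega_{\max}\ge100$ be the largest of their weights. Then $\sum\omega_i\le\frac{10}9\omega_{\max}$, so the contribution is at least $(\frac12-\frac{100}{243})\omega_{\max}^2>2$. A set of $k$ vertices that is not a transversal has such a class. □

### 5.2. The Instance

Let $\delta=\zeta^{12}$ and $\Lambda=2kN$. The instance has $k$ outliers, rank $r=k+1$, and the following rows.

1. For each vertex $i$, there is a *vertex row* $a_i$, a positive rational multiple of $x_i$ with $\big|\|a_i\|^2-1-\delta\beta_i\big|\le\delta^2$.
2. The matrix $\Lambda\,\mathrm{Id}+\delta\Phi-\sum_ia_ia_i^T$ is positive definite and has norm at most $\frac32\Lambda$. Rounding its Cholesky factor gives rational vectors $c_1,\dots,c_d$ such that $\sum_lc_lc_l^T$ is within $\delta^2$ of it. For each $l$ we add $\Lambda^2$ copies of the *padding row* $c_l/\Lambda$.

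The construction takes polynomial time, because $\log(1/\delta)=\mathcal O(N+\log d)$. Every padding row has squared norm at most $2/\Lambda\le1/6$, and
$$A^TA=\Lambda\,\mathrm{Id}+\delta\Phi+\mathcal O^*(\delta^2).$$
Let $\Lambda_0=\Lambda(d-r)-k$, and let $\Psi^*$ be the minimum of $\Psi$.

**Lemma 5.2.** *The optimal cost is $\Lambda_0+\delta(\Psi^*+\mathcal O^*(\zeta^6))$. In every optimal solution $(O,V)$, the set $O$ is a transversal with the maximum number of edges, and it is $\frac13$-separated by $V$.*

*Proof.* For a solution $(O,V)$, let $P$ be the projection onto $V$ and $Q=\mathrm{Id}-P$. Then
$$\operatorname{cost}(O,V)=\operatorname{tr}(QA^TA)-\sum_{i\in O}\|a_i\|^2+\sum_{i\in O}\|Pa_i\|^2.$$
If $O$ has fewer than $k$ vertex rows, this is at least $\Lambda_0+1/2$. Otherwise
$$\operatorname{cost}(O,V)=\Lambda_0+\sum_{i\in O}\|Pa_i\|^2+\delta\Big(\operatorname{tr}(Q\Phi)-\sum_{i\in O}\beta_i\Big)+\mathcal O^*(\delta^2).\tag{4}$$
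For a vector $u$, write $u'=u-\Pi_Ou$.

**Upper bound on the optimum.** Take $O$ with $\Psi(O)=\Psi^*$. As $d\ge2k+1$, there is an $r$-dimensional subspace that contains $u_0',\dots,u_k'$ and is orthogonal to the rows in $O$. For this subspace, $Qu_b=\Pi_Ou_b$ for $0\le b\le k$. By (4), the optimal cost is at most $\Lambda_0+\delta\Psi^*+\mathcal O^*(\delta^2)$.

**Structure of optimal solutions.** Now let $(O,V)$ be optimal. By the upper bound, $O$ consists of $k$ vertex rows, and (4) gives $\sum_{i\in O}\|Pa_i\|^2=\mathcal O^*(\delta)$. The Gram matrix of $(x_i)_{i\in O}$ is $\succeq\mathrm{Id}$ and $\|x_i\|\le2\|a_i\|$, so $\|P\Pi_O\|=\mathcal O^*(\zeta^6)$. Hence, for $0\le b\le k$,
$$\|Qu_b\|^2=\|u_b\|^2-\|Pu_b'\|^2+\mathcal O^*(\zeta^6)=\|\Pi_Ou_b\|^2+\|Qu_b'\|^2+\mathcal O^*(\zeta^6).$$
Substituting into (4) and dropping non-negative terms, we obtain
$$\operatorname{cost}(O,V)\ge\Lambda_0+\delta\Big(\Psi(O)+\zeta^4\sum_{b=1}^k\|Qu_b'\|^2+\mathcal O^*(\zeta^6)\Big).$$
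Comparison with the upper bound gives the stated optimal cost, and also
$$\Psi(O)=\Psi^*+\mathcal O^*(\zeta^6),\qquad\|Qu_b'\|=\mathcal O^*(\zeta)\quad\text{for } b\in[k].\tag{5}$$
By Lemma 5.1, $O$ is a transversal with the maximum number of edges.

**The gap.** Fix a class $b$, let $o$ be its outlier, and let $i\ne o$ be another of its vertices. Put $\mu=1+1/N=\|u_b\|^2$. The inner product $\langle u_b,x_j\rangle$ is $\mu$ for every $j$ in class $b$, and zero for all other $j$. The Gram matrix of $(x_j)_{j\in O}$ is $2\,\mathrm{Id}+\mathcal O^*(\zeta^2)$, so $u_b'=u_b-\frac\mu2x_o+\mathcal O^*(\zeta^2)$. Also $\langle x_o,x_i\rangle=1$. By (5), up to errors $\mathcal O^*(\zeta)$,
$$\langle x_i,Pu_b'\rangle=\frac\mu2,\qquad\|Pu_b'\|^2=\mu-\frac{\mu^2}2,\qquad\|x_i\|^2=2,\qquad\|a_i\|^2=1.$$
Since $Pu_b'\in V$, it follows that
$$\|Pa_i\|^2\ge\frac{\langle a_i,Pu_b'\rangle^2}{\|Pu_b'\|^2}=\frac{\mu}{4(2-\mu)}+\mathcal O^*(\zeta)=\frac14+\frac1{2(N-1)}+\mathcal O^*(\zeta).$$
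So every vertex row outside $O$ has squared distance at most $\frac34-\frac1{2N}$ from $V$. The padding rows satisfy the same bound because they are short. Every outlier has squared distance $1+\mathcal O^*(\delta)$, which exceeds $\frac43(\frac34-\frac1{2N})=1-\frac2{3N}$. □

*Proof of Theorem 1.2.* By Lemma 5.2, the instance satisfies the $\alpha$-gap assumption for every $\alpha\le1/3$, whether or not the graph has a multicolored clique. By Lemmas 5.1 and 5.2, such a clique exists if and only if the optimal cost is at most
$$\Lambda_0-\frac{\delta\zeta^2}2\left(\binom k2-\frac12\right),$$
and in that case the outliers of every optimal solution form one. Finally, $k+r=2k+1$ and $|A|=(kN)^{\mathcal O(1)}$, so both lower bounds for MULTICOLORED CLIQUE carry over. □

## References

Agarwal, P. K. and Sharathkumar, R. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72(1):83–98, 2015.

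Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Computer and System Sciences*, 74(1):97–114, 2008.

Ben-David, S. and Reyzin, L. Data stability in clustering: A closer look. *Theoretical Computer Science*, 558:51–61, 2014.

Bhaskara, A. and Kumar, S. Low rank approximation in the presence of outliers. In *APPROX/RANDOM*, pp. 4:1–4:16, 2018.

Chen, J., Huang, X., Kanj, I. A., and Xia, G. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences*, 72(8):1346–1367, 2006.

Çivril, A. and Magdon-Ismail, M. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 410:4801–4811, 2009.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. *Parameterized Algorithms*. Springer, 2015.

Dahiya, Y., Fomin, F., Panolan, F., and Simonov, K. Fixed-parameter and approximation algorithms for PCA with outliers. In *ICML*, PMLR 139, pp. 2341–2351, 2021.

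Deshpande, A. and Pratap, R. Subspace approximation with outliers. arXiv:2006.16573, 2020.

Erdős, P. and Rado, R. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

Erdős, P. and Szekeres, G. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

Fomin, F. V., Golovach, P. A., Lokshtanov, D., and Saurabh, S. Covering vectors by spaces: Regular matroids. *SIAM J. Discrete Math.*, 32(4):2512–2565, 2018.

Goel, A., Indyk, P., and Varadarajan, K. Reductions among high dimensional proximity problems. In *SODA*, pp. 769–778, 2001.

Goreinov, S. A. and Tyrtyshnikov, E. E. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. In *COLT*, pp. 354–375, 2013.

Hashemian, S., Arvenaghi, M. S., and Ardeshir-Larijani, E. Optimal bound for PCA with outliers using higher-degree Voronoi diagrams. arXiv:2408.06867, 2024.

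Horn, R. A. and Johnson, C. R. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

Magdon-Ismail, M. NP-hardness and inapproximability of sparse PCA. *Information Processing Letters*, 126:35–38, 2017.

Simonov, K., Fomin, F., Golovach, P., and Panolan, F. Refined complexity of PCA with outliers. In *ICML*, pp. 5818–5826, 2019.

Sohler, C. and Woodruff, D. P. Strong coresets for k-median and subspace approximation: Goodbye dimension. In *FOCS*, 2018. arXiv:1809.02961.
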